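# Convolution roots of the Wilson action on general compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\mathrm U(1)$ and $\mathrm{SU}(2)$, the Wilson action at inverse temperature $\beta>0$ is known to be the law of a Brownian motion at an independent, infinitely divisible time. We study how far this extends to a compact connected Lie group in a faithful irreducible representation. For $\beta>0$, the Wilson action is a mixture of heat kernels exactly for the defining representations of $\mathrm U(1)$, $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$. In all other cases, the largest order of a convolution root is comparable to $\log(1/\beta)$ as $\beta\downarrow0$. In rank at least two, the Wilson action is not infinitely divisible for any $\beta\neq0$, even if non-central roots are allowed. For $\beta>0$, this persists for almost every choice of staples. More generally, on a simple group of rank at least two, no non-constant finite combination of characters is the logarithm of an infinitely divisible density.

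## 1 Introduction

Boltzmann weights on compact Lie groups are the building blocks of lattice gauge theory [Wil74], and they also serve as standard models in directional statistics [KM77]. The basic example on a compact connected group $G$ is the Wilson action
$$\nu_\beta=\frac1Z\exp\bigl(\beta\operatorname{Re}\operatorname{tr}\rho(g)\bigr)\,\mathrm dg,\tag{1.1}$$
where $\rho$ is a faithful irreducible representation. In this paper, we ask whether $\nu_\beta$ is the law of a Brownian motion at an independent random time and, more generally, whether it has convolution roots of every order.

The question is prompted by the work of Diez and Miaskiwskyi [DM22], who treat the Haar measure, Brownian motion and the Wilson action by one integration by parts formula. In the first two cases, they solve the resulting equation and express all moments through the Casimir operator [DM22, Corollaries 4.3 and 4.4]. For the Wilson action, their recursion does not terminate. A random time would transfer every Brownian moment formula to this third case.

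For two groups such a time is known to exist. On $\mathrm U(1)$ and $\mathrm{SU}(2)$, the measure (1.1) is the von Mises–Fisher distribution of a sphere. Hartman and Watson [HW74] proved that this distribution is a mixture of heat kernels, and Hartman [Har76] and Kent [Ken77] established infinite divisibility; see also [PY81]. Mixtures of this kind have been used in the study of the XY model [AHPS21]. We are not aware of corresponding results for simple groups of higher rank. The closest analogue we know is Lévy's theorem that the Wishart distribution is not infinitely divisible [Lév48].

Convolution roots also have a direct meaning in two-dimensional gauge theory. Erasing the edge between two plaquettes convolves their central weights [Mig75], so central roots describe exact refinements of the lattice with positive weights. In the same spirit, the continuum holonomy fields of [Lév10] are built from Lévy processes on $G$.

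Our first main result is Theorem 3.7. It restricts the weight polytope of every finite combination $S$ of characters for which $e^S$ has roots of arbitrarily high order. It follows that $\nu_\beta$ is not infinitely divisible for any $\beta\ne0$ once $G$ has rank at least two. On a simple group of rank at least two, such as $\mathrm{SU}(3)$, the same holds for every non-constant $S$ of this kind. Theorem 3.10 treats the non-central single-argument actions of [DM22], for $\beta>0$ and almost all staples.

In the second part, we show that $\nu_\beta$ with $\beta>0$ is a time-changed Brownian motion exactly for the defining representations of $\mathrm U(1)$, $\mathrm{SU}(2)$ and $\mathrm{SO}(3)$ (Theorem 4.1). In every other case, the largest order of a root is comparable to $\log(1/\beta)$ as $\beta\downarrow0$ (Theorem 4.2). For the rank-one representations of spin at least $3/2$, this decides infinite divisibility only for small $\beta>0$, and we leave the other values open.

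To illustrate the method, take $G=\mathrm U(2)$ and $\beta>0$. The character with highest weight $\lambda$ first appears in the exponential series at order $k=|\lambda_1|+|\lambda_2|$, so its coefficient decays roughly like $1/k!$. The function $k$ extends to the trace norm on $\mathfrak u(2)$. We will see that roots of high order force
$$\sum_{i,j}c_ic_j\|\xi_i-\xi_j\|_{\mathrm{tr}}\le0\qquad\text{whenever }\sum_ic_i=0 .$$
Give weight $1/2$ to the two matrices $\pm\mathrm i\,\mathrm{id}$, and weight $-1/6$ to the six matrices obtained by multiplying a Pauli matrix by $\pm\mathrm i$. The sum is then $\frac43(\sqrt2-1)>0$. On the diagonal matrices the inequality always holds, so the obstruction is a non-commutative one.

## 2 Setting

### 2.1 Representations and norms

Throughout, $G$ is a non-trivial compact connected Lie group with normalized Haar measure $\mathrm dg$. Fix an invariant inner product on $\mathfrak g$ and a maximal torus $\mathbb T$, with Lie algebra $\mathfrak t$ and Weyl group $\mathcal W$. Let $\Lambda\subset\mathfrak t$ be the lattice indexing the characters $e^\mu(\exp H)=e^{\mathrm i\langle\mu,H\rangle}$ of $\mathbb T$. Write $\Lambda^+$ for the dominant weights and $\delta$ for half the sum of the positive roots. The irreducible unitary representation $(\rho_\lambda,V_\lambda)$ has character $\chi_\lambda$ and dimension $d_\lambda$.

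For $\xi\in\mathfrak g$, let $\xi^+$ be its conjugate in the closed dominant chamber. Functions on $\Lambda^+$ are extended to $\Lambda$ by $f(\mu)=f(\mu^+)$. A real function $q$ on $\mathfrak g$ is of *negative type* if
$$\sum_{i,j}c_ic_j\,q(\xi_i-\xi_j)\le0$$
for all finite families $\xi_i\in\mathfrak g$ and $c_i\in\mathbb R$ with $\sum c_i=0$. If $q$ is continuous and homogeneous, it suffices by density to test $\xi_i\in\operatorname{Ad}(G)\Lambda$.

We use four classical results.

* **The PRV theorem** [Kum88, Mat89]. For $\mu,\mu'\in\Lambda$, the representation $V_{(\mu+\mu')^+}$ occurs in $V_{\mu^+}\otimes V_{(\mu')^+}$.
* **Kirillov's formula** [Kir04]. Put $\Phi_\xi(X)=\int_Ge^{\mathrm i\langle\operatorname{Ad}_g\xi,X\rangle}\mathrm dg$. Then $\Phi_\delta(X)\,\chi_\lambda(\exp X)=d_\lambda\Phi_{\lambda+\delta}(X)$.
* **Kostant's theorem** [Kos73]. The orthogonal projection of $\operatorname{Ad}(G)X$ to $\mathfrak t$ is the convex hull of $\mathcal WX^+$.
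* **Lévy's representation.** A continuous, even function $q$ of negative type which is homogeneous of degree one has the form
$$q(\xi)=\int|\langle\xi,X\rangle|\,\mathrm dm(X)\tag{2.1}$$
for a finite positive measure $m$ on the unit sphere. Indeed, by Schoenberg's theorem, $e^{-q}$ is the characteristic function of a symmetric $1$-stable law, and [Sat99, Theorem 14.13] applies.

### 2.2 Brownian motion and convolution roots

The moments of a probability measure $\nu$ are the contractions $T_\lambda(\nu)=\int\rho_\lambda\,\mathrm d\nu$. They determine $\nu$ and are multiplicative under convolution. If $\nu$ is central, we write $T_\lambda(\nu)=a_\lambda\,\mathrm{id}$.

Brownian motion at time $t$ has $a_\lambda=e^{-t\gamma_\lambda/2}$, where $\gamma_\lambda=|\lambda+\delta|^2-|\delta|^2$ and $\Delta\chi_\lambda=-\gamma_\lambda\chi_\lambda$. A *mixture of heat kernels* is the law of Brownian motion at an independent time in $[0,\infty]$, where time $\infty$ stands for the Haar measure.

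A *root of order $n$* of $\nu$ is any probability measure $\sigma$ with $\sigma^{*n}=\nu$. If roots of all orders exist, $\nu$ is *infinitely divisible*. Roots of a central measure need not be central. We therefore work with
$$\psi_\nu(\lambda)=-\frac1{d_\lambda}\log|\det T_\lambda(\nu)|\in[0,\infty],$$
which is additive under convolution.

### 2.3 Wilson actions

For a real function $S$, put $\nu_S=Z^{-1}e^S\mathrm dg$. Given a unitary representation $(\rho,V)$, possibly reducible, and $J\in\operatorname{End}V$, let
$$S_J(g)=\operatorname{Re}\operatorname{tr}\bigl(J\rho(g)\bigr).$$
The choice $J=\beta\,\mathrm{id}$ gives (1.1). The choice $J=\beta\sum_p\rho(C_p)$, with *staples* $C_p\in G$, gives the real part of the single-argument action of [DM22]. A *central action* is a real-valued finite sum $S=\sum_{\lambda\in\Sigma}\beta_\lambda\chi_\lambda$ with all $\beta_\lambda\ne0$. For such an action we take $\rho=\bigoplus_{\lambda\in\Sigma}\rho_\lambda$.

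Roots of $\nu_S$ can be pushed forward to $G/\ker\rho$, and lifted back using the Haar measure of $\ker\rho$. So we assume from now on that $\rho$ is faithful.

Let $P\subset\mathfrak t$ be the convex hull of the weights of $V\oplus V^*$. This polytope is symmetric and $\mathcal W$-invariant, and $0$ is an interior point. Define
$$\|\xi\|_P=\min\{r\ge0:\xi^+\in rP\},\qquad\deg\lambda=\min\bigl\{k:V_\lambda\subset(V\oplus V^*)^{\otimes k}\bigr\}.$$
The degree is finite because $\rho$ is faithful.

**Proposition 2.1.** *There is a constant $C$ such that $\|\lambda\|_P\le\deg\lambda\le\|\lambda\|_P+C$ for all $\lambda\in\Lambda$.*

*Proof.* The weights of $(V\oplus V^*)^{\otimes k}$ lie in $kP$, which gives the first inequality. By the PRV theorem, $\deg$ is subadditive on $\Lambda$. Each vertex $\omega$ of $P$ is an extreme weight of a summand of $V\oplus V^*$, so $\deg\omega=1$. Write $\lambda=\sum x_\omega\omega$ with $x_\omega\ge0$ and $\sum x_\omega=\|\lambda\|_P$. The remainder $\lambda-\sum\lfloor x_\omega\rfloor\omega$ lies in a fixed finite subset of $\Lambda$, and the second inequality follows. ∎

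## 3 Convolution roots and decay of moments

Call $\psi:\Lambda^+\to[0,\infty)$ an *exponent* if it is a pointwise limit of functions
$$\lambda\mapsto\int_G\Bigl(1-\frac{\operatorname{Re}\chi_\lambda}{d_\lambda}\Bigr)\mathrm dm\tag{3.1}$$
with finite positive measures $m$. These measures can be taken central. The following lemma is the only place where the roots themselves are examined.

**Lemma 3.1.**

1. *Let $\sigma_j$ be probability measures and $r_j>0$. If $\psi_{\sigma_j}\to0$ and $r_j\psi_{\sigma_j}\to\psi<\infty$ pointwise, then $\psi$ is an exponent.*
2. *Suppose that $\nu$ has roots of arbitrarily high order, and that the $\rho_\lambda$ with invertible $T_\lambda(\nu)$ have trivial common kernel. Then $\psi_\nu$ is an exponent.*

*Proof.* Let $\tau_j$ be the law of $gh^{-1}$, with $g,h$ independent of law $\sigma_j$. Then $T_\lambda(\tau_j)=T_\lambda(\sigma_j)T_\lambda(\sigma_j)^*$. The singular values $s_i$ of $T_\lambda(\sigma_j)$ are at most one, so they all tend to one if and only if $\psi_{\sigma_j}(\lambda)\to0$. In that case,
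$$\int\Bigl(1-\frac{\operatorname{Re}\chi_\lambda}{d_\lambda}\Bigr)\mathrm d\tau_j=\frac1{d_\lambda}\sum_i(1-s_i^2)=(2+o(1))\,\psi_{\sigma_j}(\lambda).\tag{3.2}$$
Taking $m=r_j\tau_j/2$ proves (1).

For (2), let $\nu=\sigma_j^{*n_j}$ with $n_j\to\infty$, so that $\psi_\nu=n_j\psi_{\sigma_j}$. By (3.2), every weak limit point of $\tau_j$ is supported in $\ker\rho_\lambda$ whenever $T_\lambda(\nu)$ is invertible. Hence $\tau_j$ converges to the point mass at the identity. Thus $\psi_{\sigma_j}(\lambda)\to0$ for every $\lambda$. In particular $\psi_\nu$ is finite, and (1) applies. ∎

### 3.1 Roots: Inequalities for exponents

**Lemma 3.2.** *If $\psi$ is an exponent, then $\sqrt\psi$ is even and subadditive on $\Lambda$.*

*Proof.* We may assume that $\psi$ has the form (3.1) with $m$ central. It is even because dual representations have conjugate characters. By Schur's lemma,
$$\int(\rho_\lambda(g)-1)^*(\rho_\lambda(g)-1)\,\mathrm dm=2\psi(\lambda)\,\mathrm{id}.$$
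For a unit vector $u\in V_{\lambda''}\subset V_\lambda\otimes V_{\lambda'}$, we have
$$|(g\otimes g-1)u|\le|((g-1)\otimes1)u|+|(1\otimes(g-1))u|.$$
Taking norms in $L^2(m)$ gives $\sqrt{\psi(\lambda'')}\le\sqrt{\psi(\lambda)}+\sqrt{\psi(\lambda')}$. Now use the PRV theorem. ∎

The next lemma passes from weights to non-commuting elements of $\mathfrak g$. Its first part is the familiar law of large numbers for tensor powers, cf. [Hec82, KW01].

**Lemma 3.3.** *For $\xi,\xi'\in\operatorname{Ad}(G)\Lambda$, there are probability measures $p_n^{\xi,\xi'}$ on $\Lambda^+$, supported in $|\lambda|\le n(|\xi|+|\xi'|)$, with the following properties.*

1. *Under $p_n^{\xi,\xi'}$, we have $\lambda/n\to(\xi-\xi')^+$ in probability.*
2. *For every exponent $\psi$, all $\xi_i\in\operatorname{Ad}(G)\Lambda$ and all real $c_i$ with $\sum c_i=0$,*
$$\sum_{i,j}c_ic_j\int\psi\,\mathrm dp_n^{\xi_i,\xi_j}\le0.\tag{3.3}$$

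*Proof.* Write $\xi=\operatorname{Ad}_h\xi^+$, and let $v$ be the image under $h$ of a highest weight unit vector of $V_{\xi^+}$. Its diagonal matrix coefficient $\varphi_\xi$ satisfies
$$\varphi_\xi(\exp X)=1+\mathrm i\langle\xi,X\rangle+O(|X|^2).$$
The function $(\varphi_\xi\overline{\varphi_{\xi'}})^n$ is the diagonal matrix coefficient of a unit vector in $(V_{\xi^+}\otimes V_{(\xi')^+}^*)^{\otimes n}$. Let $p_n^{\xi,\xi'}(\lambda)$ be the squared norm of the $\lambda$-isotypic component of this vector. Then
$$\int_G(\varphi_\xi\overline{\varphi_{\xi'}})^n(hgh^{-1})\,\mathrm dh=\sum_\lambda p_n^{\xi,\xi'}(\lambda)\frac{\chi_\lambda(g)}{d_\lambda}.\tag{3.4}$$
Put $g=\exp(X/n)$ and let $n\to\infty$. By Kirillov's formula, every limit law $p$ of $\lambda/n$ satisfies $\Phi_{\xi-\xi'}=\int\Phi_\eta\,\mathrm dp(\eta)$. Uniqueness of the Fourier transform on $\mathfrak g$ proves (1).

For (2), integrate the inequality
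$$\sum_{i,j}c_ic_j\Bigl(1-\operatorname{Re}(\varphi_{\xi_i}\overline{\varphi_{\xi_j}})^n\Bigr)=-\Bigl|\sum_ic_i\varphi_{\xi_i}^n\Bigr|^2\le0$$
against a central measure $m$ and use (3.4). This proves (3.3) for the functions (3.1). Since (3.3) involves only finitely many weights, it passes to pointwise limits. ∎

### 3.2 Moments: Calculation of the decay

Let $S$ be any complex linear combination of matrix coefficients of $V\oplus V^*$. With the convention $0\log0=0$, put
$$D_S(\lambda)=-\frac1{d_\lambda}\log\Bigl|\det\int_G\rho_\lambda\,e^S\,\mathrm dg\Bigr|,\qquad\ell(\lambda)=\|\lambda\|_P\log\|\lambda\|_P.$$
For real $S$ we have $\psi_{\nu_S}=D_S+\log Z$.

**Lemma 3.4.**

1. *We have $D_S(\lambda)\ge\ell(\lambda)-C(1+|\lambda|)$, with $C$ locally uniform in $S$.*
2. *If $J\rho(h)$ is positive definite for some $h\in G$, then $D_{S_J}(\lambda)\le\ell(\lambda)+C(1+|\lambda|)$.*

*Proof.* The integral $\int\rho_\lambda S^k\,\mathrm dg$ vanishes for $k<k_0:=\deg\lambda$. With $M=\sup|S|$, this gives $\|\int\rho_\lambda e^S\mathrm dg\|\le e^MM^{k_0}/k_0!$. Proposition 2.1 and Stirling's formula prove (1).

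Translating $S$ does not change $D_S$, so in (2) we may assume $J\ge s\,\mathrm{id}$ with $s>0$. Then $S_{s\,\mathrm{id}}$ and $S_J-S_{s\,\mathrm{id}}$ are positive definite functions on $G$. Products of such functions are again positive definite and have positive semidefinite Fourier coefficients. Keeping one term of the exponential series, we obtain
$$\int\rho_\lambda e^{S_J}\mathrm dg\ \ge\ \frac1{k_0!}\int\rho_\lambda\,S_{s\,\mathrm{id}}^{k_0}\,\mathrm dg\ \ge\ \frac{(s/2)^{k_0}}{d_\lambda\,k_0!}\,\mathrm{id}.$$
This proves (2). ∎

For a central action with coefficients of arbitrary sign, cancellations may occur. We then prove the upper bound only near the rays through the vertices of $P$, by a maximal term argument of Wiman–Valiron type [Hay74].

**Lemma 3.5.** *Let $S$ be a central action and $\omega$ a vertex of $P$. As the real parameter $R$ tends to infinity, there are $\lambda_R\in\Lambda$ with*
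$$\lambda_R=R\omega+o(R),\qquad\psi_{\nu_S}(\lambda_R)\le(1+o(1))R\log R.$$

*Proof.* Write $S|_{\mathbb T}=\sum_{\mu\in P\cap\Lambda}s_\mu e^\mu$. The vertex $\omega$ is a weight of exactly one $V_\lambda$ with $\lambda\in\Sigma$, so $s_\omega\ne0$. Consider
$$F=e^S\prod_{\alpha>0}(1-e^{-\alpha})=\sum_\mu f_\mu e^\mu,$$
which is holomorphic on the complexified torus. By Weyl's character formula, $f_\mu$ vanishes unless $\mu=w(\lambda+\delta)-\delta$ with $w\in\mathcal W$ and $\lambda\in\Lambda^+$. In that case $|f_\mu|=Zd_\lambda|a_\lambda|$. For $H\in\mathfrak t$, Parseval's identity gives
$$N(H):=\sum_\mu|f_\mu|^2e^{2\langle\mu,H\rangle}=\int_{\mathbb T}\bigl|F(t\exp(-\mathrm iH))\bigr|^2\mathrm dt.$$

Choose a regular $H_0$ with $\langle\omega,H_0\rangle=1$ and $\langle\mu,H_0\rangle<1$ for all other $\mu\in P$. Put $H_R=\log(R/|s_\omega|)H_0$ and fix $y\in\mathfrak t$. At the point $t\exp(-\mathrm i(H_R+y))$, uniformly in $t$,
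$$S=Re^{\langle\omega,y\rangle}\frac{s_\omega}{|s_\omega|}e^\omega(t)+o(R),$$
while each $|1-e^{-\alpha}|$ lies between $1/2$ and a fixed power of $R$. Since $e^\omega(t)$ is uniformly distributed on the circle,
$$\log N(H_R+y)=2Re^{\langle\omega,y\rangle}+o(R).$$

Give $\mu$ the probability $|f_\mu|^2e^{2\langle\mu,H_R\rangle}/N(H_R)$. Then
$$\log\mathbb E\,e^{2\langle\mu,y\rangle}=2R\bigl(e^{\langle\omega,y\rangle}-1\bigr)+o(R),$$
so Chernoff's bound shows that $\mu/R\to\omega$ in probability. A ball of radius $o(R)$ contains only polynomially many lattice points, whereas $N(H_R)=e^{2R+o(R)}$. Hence some $\mu=R\omega+o(R)$ satisfies $|f_\mu|e^{\langle\mu,H_R\rangle}\ge1$, and so $-\log|f_\mu|\le(1+o(1))R\log R$. Write $\mu=w(\lambda+\delta)-\delta$ and take $\lambda_R=w\lambda$. ∎

### 3.3 Polytopes: Norms of negative type

Call $P$ *split* if every simple ideal of $\mathfrak g$ is isomorphic to $\mathfrak{su}(2)$, and every vertex of $P$ lies in the center or in one simple ideal. The following proof starts from the classical argument that a polyhedral zonoid is a zonotope, see [Bol69].

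**Proposition 3.6.** *If $\|\cdot\|_P$ is of negative type on $\mathfrak g$, then $P$ is split. If $P$ is split and $\rho$ is irreducible, then $G$ has rank one.*

*Proof.* Represent $\|\cdot\|_P$ as in (2.1). By averaging, we may take $m$ to be $\operatorname{Ad}$-invariant. Let $\pi:\mathfrak g\to\mathfrak t$ be the orthogonal projection and let $X\in\operatorname{supp}m$.

If $\xi,\xi'$ lie in the open cone over one facet of $P$, then $\|\xi+\xi'\|_P=\|\xi\|_P+\|\xi'\|_P$. By (2.1), this forces $\langle\xi,X\rangle\langle\xi',X\rangle\ge0$. So if $\pi X\neq0$, the hyperplane $(\pi X)^\perp\subset\mathfrak t$ misses all these cones. Their complement is contained in finitely many hyperplanes, and $(\pi X)^\perp$ must be one of them. Thus $\pi(\operatorname{supp}m)$ lies in finitely many lines through the origin.

By Kostant's theorem, this union of lines contains the convex hull of $\mathcal WX^+$. Hence $\mathcal WX^+\subset\mathbb RX^+$, so every root is orthogonal or parallel to $X^+$. Consequently, $X$ is central or lies in an ideal isomorphic to $\mathfrak{su}(2)$.

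The support of $m$ spans $\mathfrak g$, so there are no other simple ideals. Moreover, $\|\xi\|_P=\sum_i\|\xi_i\|_P$, where the $\xi_i$ are the components of $\xi$ in the center and the simple ideals. A vertex of $P$ therefore has only one non-zero component.

If $\rho$ is irreducible with highest weight $\omega$, then $\pm\mathcal W\omega$ is the set of vertices of $P$. When $P$ is split, this set lies on a line, so $\dim\mathfrak t=1$. ∎

### 3.4 Synthesis

**Theorem 3.7.** *Let $S$ be a central action on a compact connected Lie group, and assume that the associated representation $\rho$ is faithful. If $\nu_S$ has convolution roots of arbitrarily high order, then $\|\cdot\|_P$ is of negative type on $\mathfrak g$. In particular, $P$ is split.*

*Proof.* The function $e^S$ is invariant under the common kernel of the $\rho_\lambda$ with $a_\lambda\ne0$. Hence so is $S$, and this kernel is trivial. By Lemma 3.1, $\psi=\psi_{\nu_S}$ is an exponent.

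We first claim that
$$\psi(\lambda)\le C|\lambda|\log(2+|\lambda|).\tag{3.5}$$
Write a large $\lambda$ as $\sum x_\omega\omega$ with $0\le x_\omega\le\|\lambda\|_P$, the sum running over the vertices. Approximate each $x_\omega\omega$ by the weight from Lemma 3.5, or by $0$ if $x_\omega$ is below a fixed threshold. The remainder $\lambda'$ is $o(|\lambda|)$, so $|\lambda'|\le|\lambda|/2$ for large $\lambda$. By Lemma 3.2,
$$\sqrt{\psi(\lambda)}\le C\sqrt{|\lambda|\log|\lambda|}+\sqrt{\psi(\lambda')}.$$
Iterating and summing a geometric series gives (3.5).

Fix $A>0$ and $0<\varepsilon\le1$. Lemma 3.2 and (3.5) show that, for large $R$,
$$|\psi(\lambda)-\psi(\lambda')|\le C_A\sqrt\varepsilon\,R\log R\qquad\text{if }|\lambda|,|\lambda'|\le AR,\quad|\lambda-\lambda'|\le\varepsilon R.\tag{3.6}$$

Let $\operatorname{LIM}$ be a positive linear functional on bounded functions of $R$ which extends the limit at infinity and is invariant under all dilations of $R$. It exists by the Markov–Kakutani theorem. Denoting by $[\,\cdot\,]$ a nearest point of $\Lambda$, define
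$$q_R(\xi)=\frac{\psi([R\xi^+])}{R\log R},\qquad q(\xi)=\operatorname{LIM}q_R(\xi).$$
By (3.6), the invariant function $q$ is continuous and even. By dilation invariance, it is homogeneous of degree one. For $n=\lfloor R\rfloor$, Lemma 3.3(1) together with (3.5) and (3.6) yields
$$\frac1{R\log R}\int\psi\,\mathrm dp_n^{\xi,\xi'}=q_R(\xi-\xi')+o(1).$$
So (3.3) shows that $q$ is of negative type, and (2.1) shows that it is convex.

Lemma 3.4(1) gives $q\ge\|\cdot\|_P$. Lemma 3.5 and (3.6) give $q\le1$ at the vertices of $P$, hence on all of $P$ by convexity. Therefore $q=\|\cdot\|_P$, and Proposition 3.6 completes the proof. ∎

Passing to $\rho(G)$ and using Proposition 3.6, we obtain two corollaries in which faithfulness is not assumed.

**Corollary 3.8 (Wilson action).** *Let $\rho$ be irreducible and let $\rho(G)$ have rank at least two. For every $\beta\ne0$, the orders of the convolution roots of $\nu_\beta$ are bounded. In particular, $\nu_\beta$ is not infinitely divisible.*

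**Corollary 3.9 (Simple groups).** *Let $\mathfrak g$ be simple of rank at least two. For every non-constant central action $S$, the orders of the convolution roots of $\nu_S$ are bounded.*

We now turn to non-central actions.

**Theorem 3.10.** *Let $\rho$ be faithful and suppose that $P$ is not split, as is the case when $\rho$ is irreducible and $G$ has rank at least two. Then the orders of the convolution roots of $\nu_{S_J}$ are bounded:*

1. *whenever $J\rho(h)$ is positive definite for some $h\in G$;*
2. *for Lebesgue-almost every $J\in\operatorname{End}V$;*
3. *for $J=\beta\sum_{p=1}^r\rho(C_p)$, with $\beta>0$ and $r\geq1$ fixed, for Haar-almost every $(C_1,\dots,C_r)$.*

*Proof.* By Proposition 3.6, there are $\xi_i\in\operatorname{Ad}(G)\Lambda$ and real $c_i$ with $\sum c_i=0$ and $\sum c_ic_j\|\xi_i-\xi_j\|_P>0$. Put
$$u_n^{ij}(S)=\|\xi_i-\xi_j\|_P-\frac1{n\log n}\int D_S\,\mathrm dp_n^{\xi_i,\xi_j}.$$
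Suppose that $S$ is real, that $D_S$ is finite, and that all $u_n^{ij}(S)$ tend to zero along one subsequence. Then $\psi_{\nu_S}$ violates (3.3), and Lemma 3.1(2) bounds the orders of the roots. It remains to verify these assumptions.

For $|\lambda|=O(n)$ we have $\ell(\lambda)=\|\lambda\|_P\log n+O(n)$. Lemmas 3.3(1) and 3.4 therefore give $u_n^{ij}(S)\le o(1)$, locally uniformly in $S$, and $u_n^{ij}(S_J)\to0$ in case (1). This proves (1).

In case (2), parametrize $J-\mathrm{id}$ linearly by $x\in\mathbb R^k$. In case (3), write $C_p=\exp X_p$ and let $x$ be the coordinates of $(X_p)$; this parametrization is onto and maps null sets to null sets. In both cases the action extends to an entire family $S_x$, $x\in\mathbb C^k$, and $S_0$ falls under (1). The determinants defining $D_{S_x}$ are entire and do not vanish at $0$. So $D_{S_x}$ is finite for almost every real $x$.

The functions $u_n(x)=\sum_{i,j}u_n^{ij}(S_x)$ are plurisubharmonic and locally uniformly bounded above. By Fatou's lemma, $u=\limsup u_n$ inherits their sub-mean value inequalities. Since $u\le0$ and $u(0)=0$, it follows that $u=0$ almost everywhere in $\mathbb C^k$.

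Let $\Omega$ be the upper half of the disc of radius $L$ about $0$, and pick $z\in\Omega^k$ with $u(z)=0$. Then $u(z)$ is at most the integral of $u$ against the product of the harmonic measures of $\Omega$ at $z_1,\dots,z_k$. These measures have positive density on $(-L,L)$. As $L$ is arbitrary, $u=0$ almost everywhere on $\mathbb R^k$.

At such a point $x$, we have $u_n(x)\to0$ along a subsequence. Each summand is at most $o(1)$, so each tends to zero along this subsequence. ∎

**Remark 3.11.** Both theorems use only that $\psi_\nu$ is an exponent. This also holds if $\nu$ is the law at time one of a stochastically continuous process with independent increments started at the identity, as one sees by summing (3.2) over the increments of a fine partition. So time-inhomogeneous processes are ruled out as well.

## 4 Integration by parts and random times

In this section, $\rho$ is faithful and irreducible. Call $(G,\rho)$ *elementary* if it is $\mathrm U(1)$, $\mathrm{SU}(2)$ or $\mathrm{SO}(3)$ in the defining representation. The remaining pairs of rank one have $\dim V=M+1$ with $M\ge3$, where $G=\mathrm{SU}(2)$ for odd $M$ and $G=\mathrm{SO}(3)$ for even $M$.

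For the elementary pairs, the integration by parts identity of [DM22, Theorem 4.2] closes to a differential equation in $\beta$. We solve it by a passage time, as is done for spheres in [PY81]. The cases $\mathrm U(1)$ and $\mathrm{SU}(2)$ of part (1) below are the results of [HW74, Har76, Ken77].

**Theorem 4.1.** *Let $\rho$ be a faithful irreducible representation of $G$.*

1. *If $(G,\rho)$ is elementary and $\beta>0$, then $\nu_\beta$ is the law of Brownian motion at an independent infinitely divisible time. In particular, $\nu_\beta$ is infinitely divisible.*
2. *If $\beta\ne0$ and $\nu_\beta$ is a mixture of heat kernels for some bi-invariant metric, then $(G,\rho)$ is elementary and $\beta>0$.*

*Proof.* For (1), scale the metric to diameter $\pi$, and let $w$ be the cosine of the distance to the identity. For the three groups, $\operatorname{Re}\operatorname{tr}\rho$ equals $w$, $2w$ and $1+2w$, respectively. So the density of $\nu_\beta$ is proportional to $e^{z_0w}$ for some $z_0>0$. Moreover,
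$$\langle\mathrm dw,\mathrm dw\rangle=1-w^2,\qquad\Delta w=\epsilon-pw,$$
with $(p,\epsilon)=(1,0)$, $(3,0)$ and $(2,-1)$, respectively.

Put $B_\lambda(z)=d_\lambda^{-1}\int\chi_\lambda e^{zw}\mathrm dg$. Moving $\Delta$ from $\chi_\lambda$ to $e^{zw}$ gives
$$z^2B_\lambda''+pzB_\lambda'-(z^2+\epsilon z)B_\lambda=\gamma_\lambda B_\lambda.$$
In the variable $x=\log z$, the moment $a_\lambda=B_\lambda/B_0$ thus satisfies
$$\partial_x^2a_\lambda+b\,\partial_xa_\lambda=\gamma_\lambda a_\lambda,\qquad b=p-1+2z\,\frac{B_0'(z)}{B_0(z)}.$$
As $z\to\infty$, the measure concentrates at the identity, so $a_\lambda\to1$ and $b\sim2e^x$. As $x\to-\infty$, we have $b=p-1+O(e^x)$.

Let $X_t$ be the diffusion with generator $\partial_x^2+b\,\partial_x$, started at $x_0=\log z_0$. The asymptotics of $b$ give
$$\int_{-\infty}^0e^{\int_y^0b}\,\mathrm dy=\infty,\qquad\int_0^\infty\!\!\int_v^\infty e^{-\int_v^yb}\,\mathrm dy\,\mathrm dv<\infty.$$
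By Feller's test [KS91, Propositions 5.5.22 and 5.5.32], $X$ reaches $+\infty$ at an almost surely finite time $\zeta$. The local martingale $e^{-\gamma_\lambda t}a_\lambda(X_t)$ is bounded, so
$$a_\lambda(x_0)=\mathbb E\,e^{-\gamma_\lambda\zeta}.$$
Hence $\nu_\beta$ is the law of Brownian motion at an independent time distributed as $2\zeta$.

The passage times of $X$ to the levels $y\in[x_0,\infty]$ form a stochastically continuous process with independent increments. So $\zeta$ is infinitely divisible [Sat99, Theorem 9.1], and its roots provide roots of $\nu_\beta$.

For (2), note that $\int\operatorname{Re}\operatorname{tr}\rho\,\mathrm d\nu_\beta$ is strictly increasing in $\beta$ and vanishes at $0$. It is non-negative for a mixture of heat kernels, so $\beta>0$.

For such a mixture, $a_\lambda$ is a non-increasing function of $\gamma_\lambda$. If $\lambda,\lambda'\in\Lambda^+$ and $|\lambda|<|\lambda'|$, then $\gamma_{n\lambda}<\gamma_{n\lambda'}$ for large $n$, and Lemma 3.4 gives $\|\lambda\|_P\le\|\lambda'\|_P$. By homogeneity and density, the polytope $P$ is a Euclidean ball. So $G$ has rank one.

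Finally, let $e^{\pm\mathrm i\vartheta}$ be the eigenvalues of an element of $\mathrm{SU}(2)$, and put $y=\cos\vartheta$. By Jacobi's triple product, each heat kernel of $\mathrm{SU}(2)$ is a positive multiple of
$$\sum_{l\ge1}l\,s^{l^2}\frac{\sin l\vartheta}{\sin\vartheta}=\frac12\,\partial_y\prod_{n\ge1}(1-s^{2n})(1+2s^{2n-1}y+s^{4n-2})$$
for some $0<s<1$. This function has non-negative coefficients both in powers of $1+y$ and in powers of $y$. So it increases on $[-1,1]$, and its even part, which is the heat kernel of $\mathrm{SO}(3)$, increases on $[0,1]$. Mixtures inherit this monotonicity. For $M\ge3$, however, the character $\sin((M+1)\vartheta)/\sin\vartheta$ has at least two isolated zeros in the relevant interval, so it is not monotone. ∎

In the other cases, roots of bounded order can still exist. At strong coupling, their largest order is determined up to a constant factor.

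**Theorem 4.2.** *Let $\rho$ be faithful and irreducible, and let $(G,\rho)$ not be elementary. There are $c,C,\beta_0>0$ such that, for $0<\beta<\beta_0$, the measure $\nu_\beta$ has a root of every order $n\le c\log(1/\beta)$ and no root of order $n>C\log(1/\beta)$.*

*Proof.* The exponential series shows that $a_\lambda>0$, and that $a_\lambda/\beta^{\deg\lambda}$ has a positive limit as $\beta\downarrow0$. Since $Z\ge1$, it also gives $a_\lambda\le(2\beta\dim V)^{\deg\lambda}$ for all $\lambda$ once $\beta$ is small.

By Proposition 2.1, we can choose $0<s<1$ with $\sum_{\lambda\ne0}d_\lambda^2s^{\deg\lambda}\le1$. If $(2\beta\dim V)^{1/n}\le s$, then $\sum_\lambda d_\lambda a_\lambda^{1/n}\chi_\lambda$ is non-negative, and it is the density of a root of order $n$. This proves the first assertion.

If the second assertion fails, there are $\beta_j\downarrow0$ and roots $\sigma_j$ of $\nu_{\beta_j}$ of order $n_j$, with $r_j=n_j/\log(1/\beta_j)\to\infty$. Then $r_j\psi_{\sigma_j}\to\deg$, so $\deg$ is an exponent by Lemma 3.1(1). Dividing (3.3) by $n$ and using Proposition 2.1, we find that $\|\cdot\|_P$ is of negative type. By Proposition 3.6, $G$ has rank one, and so $\dim V=M+1$ with $M\ge3$.

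Index the irreducible representations by their dimension $l$, so that $\deg l=l/M+O(1)$. The normalized characters are
$$\phi_l(\vartheta)=\frac{\sin l\vartheta}{l\sin\vartheta},$$
with $\vartheta\in[0,\pi]$ for $\mathrm{SU}(2)$ and $\vartheta\in[0,\pi/2]$ for $\mathrm{SO}(3)$. The functions $h_l=(1-\phi_l)/\vartheta^2$ are continuous and non-negative, and $h_2$, respectively $h_3$, is strictly positive. Applying weak compactness to the measures $\vartheta^2m$ from (3.1), we obtain a finite positive measure $m'$ with
$$\deg l=\int h_l\,\mathrm dm'.$$
It has no atom at $0$, because $h_l(0)=(l^2-1)/6$ grows faster than $\deg l$.

For $\vartheta\le\pi/2$, we have
$$\phi_{l+2}-2\phi_l+\phi_{l-2}=-\frac{4\vartheta}{\sin\vartheta}\int_0^1\sin^2(t\vartheta)\cos(lt\vartheta)\,\mathrm dt.$$
This is $O(\vartheta^2)$ uniformly in $l$, and it tends to zero as $l\to\infty$. The identity $\phi_l(\pi-\vartheta)=(-1)^{l-1}\phi_l(\vartheta)$ covers $\vartheta\ge\pi/2$. By dominated convergence, $\deg(l+2)-2\deg l+\deg(l-2)\to0$.

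These numbers are integers, so they eventually vanish. Along odd $l$, the integer $\deg(l+2)-\deg l$ is therefore eventually constant, and it must equal $2/M$. This contradicts $M\ge3$. ∎

## 5 Examples

### 5.1 Defining representations of $\mathrm U(N)$, $\mathrm{Sp}(N)$ and $\mathrm{SO}(N)$

Here $\|\cdot\|_P$ is a multiple of the trace norm, and $\nu_{S_J}$ is the matrix von Mises–Fisher distribution [KM77]. By the polar decomposition and Theorem 3.10(1), it is not infinitely divisible in the following cases:

* on $\mathrm U(N)$ with $N\ge2$, for every invertible complex $J$;
* on $\mathrm{Sp}(N)$ with $N\ge2$, for every invertible quaternionic $J$;
* on $\mathrm{SO}(N)$ with $N\ge4$, for every real $J$ with $\det J>0$.

The exceptional null set in Theorem 3.10 can be non-empty. On $\mathrm U(N)$, the staples $\mathrm{id}$ and $\operatorname{diag}(1,-1,\dots,-1)$ give $S=2\beta\operatorname{Re}g_{11}$. This measure is the lift of a von Mises–Fisher distribution on $S^{2N-1}$. Its zonal roots [Ken77] lift to $\mathrm U(N-1)$-bi-invariant roots on $\mathrm U(N)$.

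### 5.2 Defining representations of $\mathrm{SO}(3)$ and $\mathrm{SO}(4)$

For $\mathrm{SO}(3)$ and $\beta>0$, Theorem 4.1 gives the moment of spin $j$ as
$$\frac{I_j(2\beta)-I_{j+1}(2\beta)}{(2j+1)\bigl(I_0(2\beta)-I_1(2\beta)\bigr)}=\mathbb E\,e^{-j(j+1)\zeta},$$
where the $I_j$ are modified Bessel functions. Every expectation of a product of Wilson loops under $\nu_\beta$ is thus an average of the Brownian expectations computed in [DM22].

The Lie algebra of $\mathrm{SO}(4)$ is $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, but the defining weight has a component in both ideals. So $P$ is not split, and $\nu_\beta$ is not infinitely divisible for any $\beta\ne0$. In contrast, the action $\beta(\operatorname{tr}g_1+\operatorname{tr}g_2)$ on $\mathrm{SU}(2)\times\mathrm{SU}(2)$ has a split polytope and is infinitely divisible for $\beta>0$.

### 5.3 The groups $\mathrm{SU}(3)$ and $G_2$

For the defining representation of $\mathrm{SU}(3)$ and the $7$-dimensional representation of $G_2$, the polytope $P$ is a regular hexagon. Let $\omega_1$ be the highest weight of $\rho$ and $\omega_2$ the other fundamental weight. For $a,b\ge0$, the norm $\|a\omega_1+b\omega_2\|_P$ equals $a+b$ and $a+2b$, respectively.

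A norm on the plane whose unit ball is a regular hexagon is a sum of three absolute values of linear forms. So both norms are of negative type on $\mathfrak t$, although by Proposition 3.6 they are not so on $\mathfrak g$.

By Corollary 3.9, neither an adjoint term nor any other finite combination of characters yields a non-constant action with roots of arbitrarily high order. For these two groups, such a two-dimensional plaquette weight can be divided exactly into $n$ equal positive plaquette weights for only finitely many $n$.
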